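# When Do Hierarchical Networks Learn? Word-of-Mouth Estimation with Arbitrary Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tree of recursive least-squares (RLS) estimators that relay noisy estimates to a root and then adopt its belief. Da Col and Rojas proved that, under strong persistency of excitation, the error covariance is of order $t^{-\beta}$, with $\beta$ set by the shortest path from a leaf to the root. We remove the excitation assumption and sharpen the order bounds to an asymptotic equality. For every regressor sequence, the precision matrix stays within a constant factor of the Gram matrix defined by the online $\ell_{2/\beta}$ Lewis weights of the regressors. The factor depends neither on time nor on the regressors. Whenever the network learns from bounded regressors, the ratio of the two matrices converges to an explicit scalar. We deduce a necessary and sufficient test for any candidate rate, closed-form bounds with an unimprovable logarithmic factor, and necessary and sufficient conditions both for the rate $t^{-\beta}$ and for the rescaled covariance to have a positive definite limit, which we identify.

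## 1. Introduction

An estimator at the top of a hierarchy hears about the world through the revisions that others make to a shared opinion. A measurement that barely moves this opinion is lost in transmission, while one that moves it substantially gets through. The value of an experiment therefore depends on all the experiments before it. We determine which sequences of experiments allow a hierarchy to learn, and how accurately.

For one RLS estimator the answer is classical. Its precision is the prior precision plus a multiple of the Gram matrix of the regressors, and consistency requires much less than persistent excitation (Lai and Wei, 1982). In a hierarchy, each term of the Gram matrix carries a weight that depends on the current covariance. The resulting recursion is not monotone: knowing more about one coordinate can prevent the network from learning another.

The slowdown caused by this feedback goes back to Vives (1993), who found the rate $t^{-1/3}$ in a model of social learning. Krishnamurthy and Rojas (2024) obtained the exponent and the exact constant for a chain of Kalman filters with a scalar state and a constant regressor, and Da Col et al. (2025) considered a dynamic state. Our starting point is Da Col and Rojas (2026), who treated trees and vector states. Their main theorem places the covariance between two multiples of $t^{-\beta}\mathbf I$, provided that the regressors are bounded and uniformly exciting on windows of fixed length.

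We improve that theorem in three ways.

1. We give order-matching bounds for *every* regressor sequence, and an asymptotic equality for every bounded sequence from which the network learns (Theorem 1).
2. We bound the precision in each direction by an $\ell_{2/\beta}$ norm of the regressors, up to a sharp logarithmic factor that is absent when the excitation is balanced (Theorem 2).
3. We characterize the regressors for which the rate $t^{-\beta}$ holds, and those for which the rescaled covariance has a positive definite limit (Theorem 3).

The analysis uses the weights of Lewis (1978), in the online form of Woodruff and Yasuda (2023). For a fixed matrix, Cohen and Peng (2015) proved that $\ell_p$ Lewis weights are stable under perturbations. Their contraction argument applies for $p<4$, and they give a dimension-dependent bound for larger $p$. Here $p\ge6$, and each perturbed weight affects all later ones. Our main technical result is that the online recursion is nevertheless stable, uniformly over an infinite horizon.

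Sections 2 and 3 fix the notation and the model. Section 4 contains the stability result, Section 5 the main theorems, and Section 6 examples. Section 7 concludes, and the proofs are in the Appendix.

## 2. Preliminaries

*Basic notation:* Vectors and matrices are set in bold. The symbol $\|\cdot\|$ is the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_n$ are the coordinate vectors, and $\preceq$ is the Löwner order.

*Comparison of matrices:* For $\mathbf A,\mathbf B\succ\mathbf 0$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathbf B^{-1}\mathbf A$, and set
$$d(\mathbf A,\mathbf B):=\Big(\sum_{i=1}^n\log^2\mu_i\Big)^{1/2}.$$
This is the Riemannian distance used for Riccati equations by Bougerol (1993). It is invariant under inversion, and $e^{-d}\mathbf B\preceq\mathbf A\preceq e^{d}\mathbf B$ with $d=d(\mathbf A,\mathbf B)$. We write $\mathbf A_t\asymp\mathbf B_t$ if $d(\mathbf A_t,\mathbf B_t)$ is bounded, and $\mathbf A_t\sim\mathbf B_t$ if it tends to zero. For positive scalars that also depend on a direction $\boldsymbol\xi$, the relation $\asymp$ is uniform in $\boldsymbol\xi$.

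## 3. Problem Formulation

We use the model of Da Col and Rojas (2026). A random state $\mathbf x\in\mathbb R^n$, with mean $\widehat{\mathbf x}_0$ and covariance $\mathbf P_0\succ\mathbf 0$, generates the signal $\mathbf c_t^\top\mathbf x$ at times $t=1,2,\dots$ The regressors $\mathbf c_t\in\mathbb R^n$ are deterministic and otherwise arbitrary. A round with $\mathbf c_t=\mathbf 0$ is skipped.

### 3.1 Network Structure

The agents form a finite tree directed toward its root $r$. Let $\mathcal C_i$ be the set of children of agent $i$, and let $\delta_i$ be the length of a shortest directed path from a leaf to $i$. We assume $\delta_r\ge1$, since $\delta_r=0$ is ordinary RLS.

A leaf $i$ measures the signal in additive noise of variance $\varepsilon^{i0}>0$. A message from $j$ to its parent $i$ is received in additive noise of variance $\varepsilon^{ij}>0$. The following assumption is in force throughout.

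**Assumption 1.** All noise terms have zero mean and are uncorrelated with one another and with $\mathbf x$. △

### 3.2 Word-of-Mouth Estimation

In round $t$, agent $i$ removes the known gain and offset from each incoming observation and averages the results with inverse-variance weights. This gives an observation of $\mathbf c_t^\top\mathbf x$ in noise of some variance $\varphi_t^i$. The agent performs one RLS step from the common pair $(\widehat{\mathbf x}_{t-1},\mathbf P_{t-1})$ to obtain $\widehat{\mathbf x}_t^i$. It then sends $(\varphi_t^i)^{\eta-1}\mathbf c_t^\top\widehat{\mathbf x}_t^i$ to its parent, where $\eta\in[0,1]$ is fixed. The pair computed by the root becomes $(\widehat{\mathbf x}_t,\mathbf P_t)$. By the *network* we mean the tree, its noise variances, and $\eta$.

We take the following facts from Da Col and Rojas (2026, Propositions 1 and 2), whose proofs use no excitation condition. The matrix $\mathbf P_t$ is the error covariance of $\widehat{\mathbf x}_t$. With $q_t:=\mathbf c_t^\top\mathbf P_{t-1}\mathbf c_t$, we have $\varphi_t^i=\varphi^i(q_t)$ and
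$$\mathbf P_t^{-1}=\mathbf P_{t-1}^{-1}+\frac{\mathbf c_t\mathbf c_t^\top}{\varphi^r(q_t)}.\tag{1}$$
Here $\varphi^i(q)=\varepsilon^{i0}$ at a leaf, and otherwise
$$\frac1{\varphi^i(q)}=\sum_{j\in\mathcal C_i}\frac1{\varphi^{ij}(q)},\qquad \varphi^{ij}(q)=\varphi^j(q)+\varepsilon^{ij}\varphi^j(q)^{2-2\eta}\Big(1+\frac{\varphi^j(q)}{q}\Big)^2.\tag{2}$$

### 3.3 Problem Statement

We say that the network *learns* if $\mathbf P_t\to\mathbf 0$. Define
$$\alpha_i:=2\sum_{k=0}^{\delta_i-1}(4-2\eta)^k,\qquad\alpha:=\alpha_r,\qquad\beta:=\frac1{1+\alpha},\qquad p:=\frac2\beta .$$
Thus $\alpha\ge2$, $p\ge6$, and $\alpha\beta=1-\beta$.

Theorem 1 of Da Col and Rojas (2026) states that $\mathbf P_t\asymp(t+1)^{-\beta}\mathbf I$ if there are $\bar t\ge0$ and $\underline c,\bar c>0$ such that
$$\underline c\,\mathbf I\preceq\sum_{\tau=t}^{t+\bar t}\mathbf c_\tau\mathbf c_\tau^\top\preceq\bar c\,\mathbf I\qquad\text{for all }t.\tag{3}$$
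We seek the order of $\mathbf P_t$ without (3), and its exact leading term.

## 4. Structural Results

### 4.1 Reference Recursion

Set $\kappa_i:=\varepsilon^{i0}$ at the leaves, and elsewhere let
$$\frac1{\kappa_i}:=\sum_{j\in\mathcal C_i:\ \delta_j=\delta_i-1}\frac1{\varepsilon^{ij}\kappa_j^{4-2\eta}}.\tag{4}$$
Write $\kappa:=\kappa_r$ and $\psi(q):=\min\{1,q\}^\alpha$. The next lemma refines Lemma 1 of Da Col and Rojas (2026) by identifying the leading coefficient and allowing unbounded $q$.

**Lemma 1.** The product $\psi(q)\varphi^r(q)$ is bounded above and away from zero on $(0,\infty)$, and it tends to $\kappa$ as $q\to0$. △

*Proof.* See Appendix. □

We therefore compare (1) with the *reference recursion*
$$\mathbf M_0:=\mathbf I,\qquad\mathbf M_t:=\mathbf M_{t-1}+\ell_t^{\alpha}\,\mathbf c_t\mathbf c_t^\top,\qquad\ell_t:=\min\{1,\mathbf c_t^\top\mathbf M_{t-1}^{-1}\mathbf c_t\},\tag{5}$$
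which involves only $\beta$ and the regressors. The numbers $\ell_t^{p/2}$ are the online $\ell_p$ Lewis weights of the regressors (Woodruff and Yasuda, 2023), started from the identity matrix.

### 4.2 Stability

Lemma 1 alone does not justify the comparison. An error by a factor $k$ in the current matrix can change the next weight by a factor $k^\alpha$, so a direct induction gives bounds that grow with time. The following result rules out such growth.

**Proposition 1.** Let $\mathbf A_0\succ\mathbf 0$, $\bar g\ge1$, and
$$\mathbf A_t=\mathbf A_{t-1}+g_t\,\psi(\mathbf c_t^\top\mathbf A_{t-1}^{-1}\mathbf c_t)\,\mathbf c_t\mathbf c_t^\top,\qquad g_t\in[1/\bar g,\bar g].\tag{6}$$

(i) For every regressor sequence and every $t\ge0$,
$$d(\mathbf A_t,\mathbf M_t)\le d(\mathbf A_0,\mathbf I)+6\alpha^n\log(2+2\bar g).$$

(ii) If $g_t\to1$, $\ell_t\to0$, and $\lambda_{\min}(\mathbf M_t)\to\infty$, then $\mathbf A_t\sim\mathbf M_t$. △

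*Proof.* See Appendix. □

The proof replaces $d^2$ by a potential that counts only those eigenvalues of $\mathbf M_t^{-1}\mathbf A_t$ that are much farther from one than the others. The uncounted eigenvalues and the gains $g_t$ are together too weak to increase this potential.

## 5. Convergence Analysis

Our main result places no condition on the regressors.

**Theorem 1.** (i) There is a constant $C$, depending only on the network, $n$, and $\mathbf P_0$, such that
$$C^{-1}\mathbf M_t^{-1}\preceq\mathbf P_t\preceq C\,\mathbf M_t^{-1}$$
for every regressor sequence and every $t\ge0$.

(ii) If the network learns and $q_t\to0$, in particular if it learns from bounded regressors, then
$$\mathbf M_t^{1/2}\,\mathbf P_t\,\mathbf M_t^{1/2}\to\kappa^\beta\,\mathbf I .$$
△

*Proof.* See Appendix. □

Two networks with the same $\beta$ thus learn from exactly the same regressor sequences, whatever their priors, noise variances, and branching. If they learn from bounded regressors, their covariances agree asymptotically up to a scalar. The regressors and $\beta$ determine the limiting shape of the error ellipsoid, and the rest of the network enters only through $\kappa$.

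One need not solve (5) to use the theorem. Any proposed rate can be checked by evaluating one sum.

**Corollary 1.** For any sequence $\mathbf H_t\succ\mathbf 0$, $t\ge0$, let
$$\boldsymbol\Phi_t:=\mathbf I+\sum_{\tau=1}^t\psi(\mathbf c_\tau^\top\mathbf H_{\tau-1}^{-1}\mathbf c_\tau)\,\mathbf c_\tau\mathbf c_\tau^\top .$$

(i) $\mathbf P_t\asymp\mathbf H_t^{-1}$ if and only if $\boldsymbol\Phi_t\asymp\mathbf H_t$.

(ii) Suppose that $\lambda_{\min}(\mathbf H_t)\to\infty$ and $\mathbf c_t^\top\mathbf H_{t-1}^{-1}\mathbf c_t\to0$. Then $\mathbf P_t\sim\kappa^\beta\mathbf H_t^{-1}$ if and only if $\boldsymbol\Phi_t\sim\mathbf H_t$. △

*Proof.* See Appendix. □

We next give bounds in closed form. Define the *excitation* in direction $\boldsymbol\xi$ by
$$N_t(\boldsymbol\xi):=\Big(\|\boldsymbol\xi\|^p+\sum_{\tau=1}^t|\boldsymbol\xi^\top\mathbf c_\tau|^p\Big)^{2/p}.$$
For a fixed $\nu\ge0$, define its *imbalance* by
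$$\chi_t:=\max_{0\le s\le\tau\le t}\ \max_{\boldsymbol\xi,\boldsymbol\zeta\ne\mathbf 0}\ \frac{N_\tau(\boldsymbol\zeta)}{N_s(\boldsymbol\zeta)}\Big(\frac{N_s(\boldsymbol\xi)}{N_\tau(\boldsymbol\xi)}\Big)^{\nu}.$$
Always $1\le\chi_t\le\max_{\|\boldsymbol\zeta\|=1}N_t(\boldsymbol\zeta)$. The imbalance is bounded for $\nu=1$ if all directions are excited comparably, and in particular if $n=1$. It is also bounded if $N_t(\boldsymbol\xi)\asymp\sum_k(t+1)^{b_k}\xi_k^2$ with all $b_k>0$, on taking $\nu=\max_kb_k/\min_kb_k$.

**Theorem 2.** (i) There is a constant $C$, depending only on the network, $n$, $\mathbf P_0$, and $\nu$, such that
$$C^{-1}N_t(\boldsymbol\xi)\le\boldsymbol\xi^\top\mathbf P_t^{-1}\boldsymbol\xi\le C\,(1+\log\chi_t)^{1-\beta}N_t(\boldsymbol\xi)\tag{7}$$
for every regressor sequence, every $\boldsymbol\xi$, and every $t\ge0$.

(ii) For any positive scalars $h_t$, we have $\mathbf P_t\asymp h_t^{-1}\mathbf I$ if and only if $N_t(\boldsymbol\xi)\asymp h_t\|\boldsymbol\xi\|^2$. △

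*Proof.* See Appendix. □

A single agent accumulates the squared $\ell_2$ norm of its regressors, whereas a hierarchy accumulates essentially the squared $\ell_p$ norm. This leads to explicit criteria for learning.

**Corollary 2.** (i) The condition
$$\sum_{t\ge1}|\boldsymbol\xi^\top\mathbf c_t|^p=\infty\qquad\text{for all }\boldsymbol\xi\ne\mathbf 0\tag{8}$$
holds if and only if the network learns from every sequence that contains $\{\mathbf c_t\}$ as a subsequence. If $\chi_t$ is bounded for some $\nu$, then (8) is also equivalent to learning from $\{\mathbf c_t\}$ itself.

(ii) If the regressors are bounded and $\sum_t|\boldsymbol\xi^\top\mathbf c_t|^p(\log t)^a<\infty$ for some $\boldsymbol\xi\ne\mathbf 0$ and some $a>\alpha$, then the network does not learn. △

*Proof.* See Appendix. □

Section 6 shows that the logarithmic factor in (7) and the threshold $a>\alpha$ are both sharp. We now return to the rate $t^{-\beta}$.

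**Theorem 3.** (i) $\mathbf P_t\asymp(t+1)^{-\beta}\mathbf I$ if and only if $1+\sum_{\tau\le t}|\boldsymbol\xi^\top\mathbf c_\tau|^p\asymp t+1$ over unit vectors $\boldsymbol\xi$. For bounded regressors, this is equivalent to
$$\liminf_{t\to\infty}\ \lambda_{\min}\Big(\frac1t\sum_{\tau=1}^t\mathbf c_\tau\mathbf c_\tau^\top\Big)>0.\tag{9}$$

(ii) For any $\mathbf L\succ\mathbf 0$, we have
$$t^\beta\,\mathbf P_t\to(\beta\kappa)^\beta\,\mathbf L^{-1}\tag{10}$$
if and only if
$$\frac1t\sum_{\tau=1}^t(\mathbf c_\tau^\top\mathbf L^{-1}\mathbf c_\tau)^\alpha\,\mathbf c_\tau\mathbf c_\tau^\top\to\mathbf L.\tag{11}$$

(iii) Consider a stationary ergodic process whose marginal $\mathbf c$ satisfies $\mathbb E\|\mathbf c\|^p<\infty$ and $\mathbb E[\mathbf c\mathbf c^\top]\succ\mathbf 0$. For almost every sample path used as the regressor sequence, (10) holds with the unique positive definite solution of
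$$\mathbf L=\mathbb E\big[(\mathbf c^\top\mathbf L^{-1}\mathbf c)^\alpha\,\mathbf c\mathbf c^\top\big].\tag{12}$$
△

*Proof.* See Appendix. □

Condition (3) implies boundedness and (9). Part (i) therefore contains the theorem of Da Col and Rojas (2026) and gives its exact range of validity. Equation (12) defines the $\ell_p$ position of Lewis (1978). For a path with $n=1$, $\mathbf c_t=1$, and $\eta=1$, the limit (10) is that of Krishnamurthy and Rojas (2024).

**Remark 1.** Condition (3) does not imply that $t^\beta\mathbf P_t$ converges. For $n=1$, (11) requires the averages of $|c_t|^p$ to converge, which can fail even if $c_t\in\{1,2\}$. Theorem 1(ii) gives the leading term in such cases too. △

## 6. Examples

### 6.1 Results

*Rotating regressor.* Da Col and Rojas (2026) simulate $\mathbf c_t=[\cos t,\ 2\sin t]^\top$ on trees with unit variances and a unique shortest path, so that $\kappa=1$. For $\mathbf L=2^{-\beta}\operatorname{diag}(1,4)$ we have $\mathbf c_t^\top\mathbf L^{-1}\mathbf c_t=2^\beta$, and (11) holds. Hence
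$$t^\beta\mathbf P_t\to(2\beta)^\beta\operatorname{diag}(1,1/4).$$
For $\beta=1/3,\ 1/7,\ 1/11$, the prefactor is approximately $0.874,\ 0.836,\ 0.856$. The log-log slopes of both eigenvalues over windows $[t,\lfloor kt\rfloor]$, with $k>1$ fixed, therefore converge to $-\beta$, as their simulations suggested.

*Gaussian regressors.* Independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ regressors with $\boldsymbol\Sigma\succ\mathbf 0$ violate (3) almost surely. Theorem 3(iii) applies with $\mathbf L=(\mathbb E\|\mathbf z\|^p/n)^\beta\,\boldsymbol\Sigma$, where $\mathbf z$ is standard normal in $\mathbb R^n$.

*Fading regressors.* Let $\mathbf c_t=t^{-b}\tilde{\mathbf c}_t$, where $b\ge0$ and $\tilde{\mathbf c}_t$ satisfies (3). By Theorem 2(ii), $\mathbf P_t$ is of order $t^{2b-\beta}$ if $b<\beta/2$, and of order $(\log t)^{-\beta}$ if $b=\beta/2$. For $\beta/2<b\le1/2$, a single agent learns but the hierarchy does not.

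*Unbalanced regressors.* A weakly excited coordinate can benefit from the relay gain created by uncertainty about another coordinate.

**Proposition 2.** Let $\mathbf c_t=[1,\ f_t]^\top$, with $f_t^2\le t^{-\beta}$ and $\sum_t|f_t|^p\le B<\infty$. Then
$$[\mathbf P_t^{-1}]_{22}\asymp1+\sum_{\tau=1}^t\tau^{\beta-1}f_\tau^2,$$
with constants depending only on the network, $\mathbf P_0$, and $B$. The network learns if and only if this sum diverges. △

*Proof.* See Appendix. □

First fix $T\ge3$, and take $f_t^2=(t\log T)^{-\beta}$ for $t\le T$ and $f_t=0$ afterward. We may take $B=2$, so $N_T(\mathbf e_2)\le3^\beta$, and $\log\chi_T=O(\log T)$. On the other hand, $[\mathbf P_T^{-1}]_{22}\asymp(\log T)^{1-\beta}$. The upper bound in (7) is thus attained up to a constant.

Next take $f_t^2=t^{-\beta}/(\log t\,\log\log t)$ for $t\ge16$, and $f_t=0$ before. The network learns, although $\sum_t|f_t|^p(\log t)^\alpha<\infty$. Hence Corollary 2(ii) fails for $a=\alpha$, and (8) is not necessary for learning in general.

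In this last example, additional information destroys consistency. By Corollary 2(i), inserting suitable extra measurements stops the network from learning. So does revealing $x_1$ to all agents, since this leaves a scalar problem whose regressor $f_t$ violates (8).

### 6.2 Discussion

The constant $\kappa$ quantifies the benefit of branching. In a complete $k$-ary tree with unit variances, (4) gives $\kappa=k^{-\alpha/2}$. Its $k^{\delta_r}$ sensors reduce the asymptotic covariance, relative to a path of the same height, by the factor $k^{(1-\beta)/2}$. This is less than $\sqrt k$ at every height.

Input design, by contrast, can improve the exponent. Fix $\gamma\in[0,1]$ and impose the average and peak power constraints
$$\sum_{\tau\le t}\|\mathbf c_\tau\|^2=O(t),\qquad\|\mathbf c_t\|^2=O(t^\gamma).$$
Then $\sum_{\tau\le t}\|\mathbf c_\tau\|^p=O(t^{1+\gamma\alpha})$ and $\log\chi_t=O(\log t)$. By (7), no decay exponent larger than $\beta+\gamma(1-\beta)$ is possible.

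This exponent is attained by bursts. In each block $[2^k,2^{k+1})$ with $2^k\ge2n$, use each of the vectors $2^{k\gamma/2}\mathbf e_i$ exactly $\lceil2^{k(1-\gamma)}/(2n)\rceil$ times, and set all other regressors to zero. Both constraints hold, and $N_t(\boldsymbol\xi)\asymp(t+1)^{\beta(1+\gamma\alpha)}\|\boldsymbol\xi\|^2$. Theorem 2(ii) gives
$$\mathbf P_t\asymp(t+1)^{-\beta-\gamma(1-\beta)}\,\mathbf I .$$
For $\gamma=1$, every tree recovers the rate $t^{-1}$ at bounded average power, with its topology and protocol unchanged.

## 7. Conclusions

The covariance of a word-of-mouth hierarchy is determined, up to a constant factor, by $\beta$ and the online Lewis weights of the regressors. When the network learns from bounded regressors, the factor converges to $\kappa^\beta$. Strong persistency of excitation can therefore be replaced by necessary and sufficient conditions. Two quantitative questions remain open. Our constant in Theorem 1(i) is doubly exponential in $n$, and we do not know its best value. We also give no rate for the convergence in Theorem 1(ii).

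## References

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization*, 31, 942–959.

Cohen, M.B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *ACM Symposium on Theory of Computing*. arXiv:1412.0588.

Da Col, A. and Rojas, C.R. (2026). Do hierarchical networks actually learn? Insights from word-of-mouth estimation. arXiv:2611.20806.

Da Col, A., Rojas, C.R., and Krishnamurthy, V. (2025). On word-of-mouth and private-prior sequential social learning. arXiv:2504.02913.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Krishnamurthy, V. and Rojas, C.R. (2024). Slow convergence of interacting Kalman filters in word-of-mouth social learning. In *60th Annual Allerton Conference on Communication, Control, and Computing*. arXiv:2410.08447.

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10, 154–166.

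Lewis, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 207–212.

Vives, X. (1993). How fast do rational agents learn? *The Review of Economic Studies*, 60, 329–347.

Woodruff, D.P. and Yasuda, T. (2023). Online Lewis weight sampling. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2207.08268.

## Appendix

We repeatedly use the elementary inequality
$$\min\{1,b/a\}^\alpha\le\frac{\psi(b)}{\psi(a)}\le\max\{1,b/a\}^\alpha,\qquad a,b>0.\tag{13}$$

**Proof of Lemma 1.** We show by induction from the leaves that $\varphi^i$ is positive and continuous on $(0,\infty)$, has a finite positive limit at infinity, and satisfies $q^{\alpha_i}\varphi^i(q)\to\kappa_i$ as $q\to0$.

All three properties hold at a leaf, and (2) passes the first two from children to parents. As $q\to0$, we have $\varphi^j(q)/q\to\infty$, so
$$q^{(4-2\eta)\alpha_j+2}\,\varphi^{ij}(q)\to\varepsilon^{ij}\kappa_j^{4-2\eta}.$$
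The exponent on the left equals $\alpha_i$ if $\delta_j=\delta_i-1$, and is larger otherwise. Summing reciprocals gives the third property, with $\kappa_i$ as in (4).

Hence $\psi\varphi^r$ is positive and continuous, with finite positive limits at both ends of $(0,\infty)$. □

**Proof of Proposition 1.** Rounds with $\mathbf c_t=\mathbf 0$ change neither matrix and are ignored. Let $u_t$ and $v_t$ be the coefficients of $\mathbf c_t\mathbf c_t^\top$ in (6) and (5), respectively, and let $\rho_t:=v_t/u_t$.

*Step 1: interpolation.* Fix a round and drop its index from $\mathbf c,u,v,\rho$. For $s\in[0,1]$, set
$$\mathbf A(s):=\mathbf A_{t-1}+su\,\mathbf c\mathbf c^\top,\qquad\mathbf M(s):=\mathbf M_{t-1}+sv\,\mathbf c\mathbf c^\top,$$
$$a(s):=\mathbf c^\top\mathbf A(s)^{-1}\mathbf c,\qquad b(s):=\mathbf c^\top\mathbf M(s)^{-1}\mathbf c,\qquad\sigma(s):=b(s)/a(s).$$
The matrix-inversion lemma gives $1/a(s)=1/a(0)+su$. Since $u\le\bar g$,
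$$1\le\frac{\psi(a(0))}{\psi(a(s))}\le\big(1+\bar g\min\{1,a(0)\}\big)^\alpha .$$
In the same way, $1\le\psi(b(0))/\psi(b(s))\le(1+\ell_t)^\alpha$. Define
$$\theta_t:=|\log g_t|+\alpha\log\big(1+\bar g\min\{1,a(0)\}\big)+\alpha\log(1+\ell_t).$$
Since $\rho=\psi(b(0))/(g_t\psi(a(0)))$, inequality (13) shows that, for every $\theta\ge\theta_t$ and every $s\in[0,1]$,
$$e^{-\theta}\min\{1,\sigma(s)\}^\alpha\le\rho\le e^{\theta}\max\{1,\sigma(s)\}^\alpha.\tag{14}$$
Interchanging $\mathbf A$ and $\mathbf M$ inverts $\rho$ and $\sigma$, and so preserves (14). Steps 2 and 3 use no other property of the positive weights $u$ and $v$.

*Step 2: motion of the eigenvalues.* By Rellich's theorem (Kato, 1976, Ch. II, §6), a real-analytic family of symmetric matrices on an interval has analytic eigenvalues and an analytic orthonormal eigenbasis. Applied to $\mathbf A(s)^{-1/2}\mathbf M(s)\mathbf A(s)^{-1/2}$, it provides analytic $\mu_i(s)>0$ and $\boldsymbol\xi_i(s)$ such that $\mathbf A\boldsymbol\xi_i=\mu_i\mathbf M\boldsymbol\xi_i$, with the $\boldsymbol\xi_i$ orthonormal in the inner product defined by $\mathbf A$.

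Then $\mathbf A^{-1}=\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^\top$ and $\mathbf M^{-1}=\sum_i\mu_i\boldsymbol\xi_i\boldsymbol\xi_i^\top$. Hence the numbers $z_i:=(\boldsymbol\xi_i^\top\mathbf c)^2/a\ge0$ satisfy
$$\sum_iz_i=1,\qquad\sum_iz_i\mu_i=\sigma.\tag{15}$$
Differentiating the eigenvalue equation and multiplying by $\boldsymbol\xi_i^\top$ gives
$$\frac{\mathrm d}{\mathrm ds}\log\mu_i=(u-\mu_iv)(\boldsymbol\xi_i^\top\mathbf c)^2=-ua\,z_i(\rho\mu_i-1).\tag{16}$$

*Step 3: a nonincreasing potential.* Fix $\theta>0$ for which (14) holds. Define thresholds $D_0>D_1>\dots>D_{n+1}$ by
$$D_{n+1}:=0,\qquad D_k:=\theta+\alpha D_{k+1}.$$
Since $\alpha\ge2$, we have $D_k\le2\theta\alpha^{n-k}$ and $\sum_{k=1}^nD_k\le4\theta\alpha^{n-1}$. For $I\subseteq\{1,\dots,n\}$, let
$$W_I:=\sum_{i\in I}\log^2\mu_i-\sum_{k=1}^{|I|}D_k^2,\qquad W:=\max_IW_I .$$
The potential $W$ does not depend on the labeling of the eigenvalues. It is nonnegative because $W_\emptyset=0$, and
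$$d(\mathbf A,\mathbf M)^2-\sum_{k=1}^nD_k^2\le W\le d(\mathbf A,\mathbf M)^2.\tag{17}$$

Fix $s$, let $I$ attain the maximum, and put $k=|I|$. Removing or adding one index cannot increase $W_I$, so
$$|\log\mu_i|\ge D_k\quad(i\in I),\qquad|\log\mu_i|\le D_{k+1}\quad(i\notin I).\tag{18}$$
By (16), $W_I'=-2uaR$, where
$$R:=\sum_{i\in I}z_i(\rho\mu_i-1)\log\mu_i .$$
The inequalities $\mu\log\mu\ge\mu-1\ge\log\mu$ give $(\rho\mu-1)\log\mu\ge(\rho-1)(\mu-1)$. Therefore
$$R\ge(\rho-1)Z,\qquad Z:=\sum_{i\in I}z_i(\mu_i-1).$$
By (15), $Z=\sigma-1-\sum_{i\notin I}z_i(\mu_i-1)$. The second part of (18) then gives
$$\sigma-e^{D_{k+1}}\le Z\le\sigma-e^{-D_{k+1}}.$$
We distinguish three cases, noting that $D_k\ge\theta$.

- If $|\log\rho|\le D_k$, every term of $R$ is nonnegative by the first part of (18). Thus $R\ge0$.
- If $\log\rho>D_k$, then (14) gives $\log\sigma\ge(\log\rho-\theta)/\alpha>D_{k+1}$. Thus $R\ge(\rho-1)(\sigma-e^{D_{k+1}})>0$.
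- If $\log\rho<-D_k$, then (14) gives $\log\sigma\le(\log\rho+\theta)/\alpha<-D_{k+1}$. Thus $R\ge(1-\rho)(e^{-D_{k+1}}-\sigma)>0$.

Call the round *exceptional* if $|\log\rho|\ge2D_0$. In an exceptional round, one of the last two cases applies at every $s$, with $|\log\sigma|\ge2D_1$. Since $D_{k+1}\le D_1$, we then have
$$R\ge R_0:=(1-e^{-2D_0})(e^{-D_1}-e^{-2D_1})>0.$$

As a maximum of finitely many smooth functions, $W$ is Lipschitz on $[0,1]$. At any interior point where it is differentiable, $W'=W_I'$ for a maximizing $I$, because $W-W_I$ has a minimum there. Also, $ua(s)$ is the derivative of $\log\det\mathbf A(s)$.

Write $W_t$ for the potential of $(\mathbf A_t,\mathbf M_t)$, and let $\Delta_t:=\log(\det\mathbf A_t/\det\mathbf A_{t-1})$. Integrating over $s$, we obtain
$$W_t\le W_{t-1},\qquad\text{and}\qquad W_t\le W_{t-1}-2R_0\Delta_t\ \text{ if round }t\text{ is exceptional}.\tag{19}$$

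*Step 4: proof of (i).* The value $\theta=\tfrac32\alpha\log(2+2\bar g)$ exceeds every $\theta_t$. By (17) and (19),
$$d(\mathbf A_t,\mathbf M_t)\le d(\mathbf A_0,\mathbf I)+\sum_{k=1}^nD_k\le d(\mathbf A_0,\mathbf I)+6\alpha^n\log(2+2\bar g).$$

*Step 5: proof of (ii).* By (i), $\ell_t\to0$ implies $\mathbf c_t^\top\mathbf A_{t-1}^{-1}\mathbf c_t\to0$, so $\theta_t\to0$. Also by (i), $\lambda_{\min}(\mathbf A_t)\to\infty$.

Fix any $\theta\in(0,1/2)$, and define the potential with this $\theta$. Then (19) holds for all large $t$. Since $W_t\ge0$, the sum of $\Delta_t$ over exceptional rounds is finite. Choose $t_0$ so that the part of this sum with $t>t_0$ is at most $\theta$.

For $t\le T$, the Cauchy–Schwarz inequality and the matrix determinant lemma give
$$u_t\mathbf c_t\mathbf c_t^\top\preceq(u_t\mathbf c_t^\top\mathbf A_t^{-1}\mathbf c_t)\,\mathbf A_t=(1-e^{-\Delta_t})\mathbf A_t\preceq\Delta_t\mathbf A_T .$$
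The exceptional rounds in $(t_0,T]$ thus contribute at most $\theta\mathbf A_T$ to $\mathbf A_T$. In the other rounds, $u_t\le e^{2D_0}v_t$. Finally, $\mathbf A_{t_0}\preceq\theta\mathbf A_T$ for large $T$. Adding these three contributions,
$$(1-2\theta)\,\mathbf A_T\preceq e^{2D_0}\mathbf M_T\qquad\text{for all large }T.$$
By the symmetry noted in Step 1, the same inequality holds with $\mathbf A$ and $\mathbf M$ interchanged. Since $D_0\le2\theta\alpha^n$ and $\theta$ is arbitrary, $\mathbf A_T\sim\mathbf M_T$. □

**Proof of Theorem 1.** By (1), the matrices $\mathbf A_t:=\kappa^\beta\mathbf P_t^{-1}$ satisfy (6) with $g_t=G(q_t)$, where $G(0):=1$ and
$$G(q):=\frac{\kappa^\beta}{\varphi^r(q)\,\psi(\kappa^{-\beta}q)},\qquad q>0.$$
By Lemma 1 and (13), $G$ lies between two positive constants that depend only on the network. Moreover, $G(q)\to\kappa^{\beta-1+\alpha\beta}=1$ as $q\to0$.

Proposition 1(i) now proves (i). Under the hypotheses of (ii), we have $g_t\to1$, and part (i) gives $\ell_t\to0$ and $\lambda_{\min}(\mathbf M_t)\to\infty$. Proposition 1(ii) then yields $\kappa^\beta\mathbf P_t^{-1}\sim\mathbf M_t$. □

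**Proof of Corollary 1.** The sequence $\boldsymbol\Phi_t$ obeys the recursion in (6) with gains
$$g_t=\frac{\psi(\mathbf c_t^\top\mathbf H_{t-1}^{-1}\mathbf c_t)}{\psi(\mathbf c_t^\top\boldsymbol\Phi_{t-1}^{-1}\mathbf c_t)},$$
where $g_t:=1$ if $\mathbf c_t=\mathbf 0$.

(i) By Theorem 1, $\mathbf P_t\asymp\mathbf H_t^{-1}$ is equivalent to $\mathbf M_t\asymp\mathbf H_t$. If this holds, then by (13) the weights in $\boldsymbol\Phi_t$ and $\mathbf M_t$ are uniformly comparable, so $\boldsymbol\Phi_t\asymp\mathbf M_t\asymp\mathbf H_t$. Conversely, if $\boldsymbol\Phi_t\asymp\mathbf H_t$, the gains $g_t$ are bounded above and away from zero. Proposition 1(i) then gives $\boldsymbol\Phi_t\asymp\mathbf M_t$.

(ii) By (i), either statement implies $\mathbf M_t\asymp\mathbf H_t$. The hypotheses on $\mathbf H_t$ then give $\ell_t\to0$ and $\lambda_{\min}(\mathbf M_t)\to\infty$, and Theorem 1 gives $\mathbf P_t\sim\kappa^\beta\mathbf M_t^{-1}$. It remains to show that $\mathbf M_t\sim\mathbf H_t$ if and only if $\boldsymbol\Phi_t\sim\mathbf H_t$.

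If $\mathbf M_t\sim\mathbf H_t$, the ratio of corresponding weights in $\boldsymbol\Phi_t$ and $\mathbf M_t$ tends to one. Any finite number of initial terms is negligible because $\lambda_{\min}(\mathbf M_t)\to\infty$, so $\boldsymbol\Phi_t\sim\mathbf M_t$. If instead $\boldsymbol\Phi_t\sim\mathbf H_t$, then $g_t\to1$, and Proposition 1(ii) gives $\boldsymbol\Phi_t\sim\mathbf M_t$. □

**Proof of Theorem 2.** By Theorem 1, it suffices to treat $m_t(\boldsymbol\xi):=\boldsymbol\xi^\top\mathbf M_t\boldsymbol\xi$ for $\boldsymbol\xi\ne\mathbf 0$.

*Lower bound.* We adapt the Cauchy–Schwarz step of Da Col and Rojas (2026). With $m=m_{t-1}(\boldsymbol\xi)$ and $z=(\boldsymbol\xi^\top\mathbf c_t)^2$, we have
$$\ell_t\ge\min\{1,z/m\}.\tag{20}$$
If $z\ge m$, then $m_t(\boldsymbol\xi)=m+z$. If $z<m$, convexity gives $m_t(\boldsymbol\xi)^{1+\alpha}\ge m^{1+\alpha}+(1+\alpha)m^\alpha(z/m)^\alpha z$. In both cases $m_t(\boldsymbol\xi)^{1+\alpha}\ge m^{1+\alpha}+z^{1+\alpha}$. Summing over time yields
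$$m_t(\boldsymbol\xi)\ge N_t(\boldsymbol\xi).\tag{21}$$

*Upper bound.* We combine Hölder's inequality with the usual determinant bound on sums of online weights (cf. Lai and Wei, 1982; Woodruff and Yasuda, 2023), restricted to the last doubling period of $m_\tau(\boldsymbol\xi)$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$\ell_k^{1+\alpha}\le2\log\frac{\det\mathbf M_k}{\det\mathbf M_{k-1}}.\tag{22}$$
Fix $\tau$ and $\boldsymbol\xi$. Let $s\ge0$ be the first time at which $m_s(\boldsymbol\xi)\ge m_\tau(\boldsymbol\xi)/2$, and let $Q:=\max_{\boldsymbol\zeta\ne\mathbf 0}m_\tau(\boldsymbol\zeta)/m_s(\boldsymbol\zeta)\ge1$. We claim that
$$m_\tau(\boldsymbol\xi)\le2\,(1+2n\log Q)^{1-\beta}N_\tau(\boldsymbol\xi).\tag{23}$$
If $s=0$, then $m_\tau(\boldsymbol\xi)\le2\|\boldsymbol\xi\|^2$, and the claim holds. Otherwise, Hölder's inequality gives
$$\tfrac12m_\tau(\boldsymbol\xi)\le\sum_{k=s}^\tau\ell_k^\alpha(\boldsymbol\xi^\top\mathbf c_k)^2\le\Big(\sum_{k=s}^\tau\ell_k^{1+\alpha}\Big)^{1-\beta}N_\tau(\boldsymbol\xi).$$
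In the last sum, the term $k=s$ is at most one. By (22), the others total at most $2\log(\det\mathbf M_\tau/\det\mathbf M_s)\le2n\log Q$. This proves (23).

Let $\Gamma\in[1,\infty)$ be the maximum of $m_\tau(\boldsymbol\xi)/N_\tau(\boldsymbol\xi)$ over $\tau\le t$ and $\boldsymbol\xi\ne\mathbf 0$, and apply (23) to a maximizing pair. By (21),
$$N_\tau(\boldsymbol\xi)\le m_\tau(\boldsymbol\xi)\le2m_s(\boldsymbol\xi)\le2\Gamma N_s(\boldsymbol\xi).$$
Consequently,
$$Q\le\Gamma\max_{\boldsymbol\zeta\ne\mathbf 0}\frac{N_\tau(\boldsymbol\zeta)}{N_s(\boldsymbol\zeta)}\le\Gamma\,\chi_t\,(2\Gamma)^\nu .$$
Substituting into (23) and using subadditivity of $y\mapsto y^{1-\beta}$,
$$\Gamma\le2(1+2n\log\chi_t)^{1-\beta}+2\big(2n(1+\nu)\log(2\Gamma)\big)^{1-\beta}.$$
The last term is at most $\Gamma/2$ plus a constant depending only on $n$ and $\nu$. This proves (i).

*Part (ii).* If $N_t(\boldsymbol\xi)\asymp h_t\|\boldsymbol\xi\|^2$, then $\chi_t$ is bounded for $\nu=1$, and (i) applies. Conversely, let $\mathbf M_t\asymp h_t\mathbf I$. Then $Q$ in (23) is at most a constant multiple of $m_\tau(\boldsymbol\xi)/m_s(\boldsymbol\xi)\le2$. Hence (21) and (23) give $N_t(\boldsymbol\xi)\asymp m_t(\boldsymbol\xi)\asymp h_t\|\boldsymbol\xi\|^2$. □

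**Proof of Corollary 2.** The functions $m_t$ are continuous and nondecreasing in $t$. By compactness of the unit sphere and Theorem 1, the network learns if and only if $m_t(\boldsymbol\xi)\to\infty$ for every $\boldsymbol\xi\ne\mathbf 0$.

(i) Condition (8) is preserved by insertions, and it implies learning by (21). If $\chi_t$ is bounded, it is necessary by (7).

Now suppose that (8) fails. We construct insertions that prevent learning. Recursion (5) commutes with orthogonal changes of coordinates, so we may assume that $z_t:=(\mathbf e_n^\top\mathbf c_t)^2$ satisfies $\sum_tz_t^{1+\alpha}<\infty$.

Before each $\mathbf c_t$, insert a number of cycles through $\mathbf e_1,\dots,\mathbf e_{n-1}$; for $n=1$, insert nothing. These cycles leave the last row and column of the current reference matrix $\mathbf M$ unchanged. By (21), the smallest eigenvalue of the remaining block tends to infinity with the number of cycles. Block inversion then shows that $\mathbf M^{-1}$ tends to $\mathbf e_n\mathbf e_n^\top/[\mathbf M]_{nn}$, where $[\mathbf M]_{nn}\ge1$.

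Finitely many cycles therefore ensure $\mathbf c_t^\top\mathbf M^{-1}\mathbf c_t\le z_t+2^{-t}$. Along the resulting sequence,
$$[\mathbf M]_{nn}\le1+\sum_t(z_t+2^{-t})^{1+\alpha}<\infty,$$
so the network does not learn.

(ii) Let $\Lambda_t:=1+\sum_{\tau\le t}\ell_\tau^{1+\alpha}$. By (22) and boundedness of the regressors, $\Lambda_t\le1+2\log\det\mathbf M_t=O(\log t)$. Hölder's inequality gives
$$\sum_t\ell_t^\alpha(\boldsymbol\xi^\top\mathbf c_t)^2\le\Big(\sum_t\ell_t^{1+\alpha}\Lambda_t^{-a/\alpha}\Big)^{1-\beta}\Big(\sum_t|\boldsymbol\xi^\top\mathbf c_t|^p\Lambda_t^{a}\Big)^{\beta}.$$
The first sum on the right is at most $\int_1^\infty y^{-a/\alpha}\,\mathrm dy<\infty$, and the second is finite by hypothesis. Hence $m_t(\boldsymbol\xi)$ is bounded. □

**Proof of Theorem 3.** (i) The first claim is Theorem 2(ii) with $h_t=(t+1)^\beta$. If $\|\mathbf c_t\|\le B$ for all $t$ and $\|\boldsymbol\xi\|=1$, Jensen's inequality gives
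$$\Big(\frac1t\sum_{\tau\le t}(\boldsymbol\xi^\top\mathbf c_\tau)^2\Big)^{p/2}\le\frac1t\sum_{\tau\le t}|\boldsymbol\xi^\top\mathbf c_\tau|^p\le\frac{B^{p-2}}t\sum_{\tau\le t}(\boldsymbol\xi^\top\mathbf c_\tau)^2\le B^p.$$
The equivalence with (9) follows.

(ii) Let $a_t:=\mathbf c_t^\top\mathbf L^{-1}\mathbf c_t$ and $\mathbf G_t:=a_t^\alpha\mathbf c_t\mathbf c_t^\top$. We first check that either statement implies $a_t=o(t^\beta)$.

Under (11), $\mathbf G_t/t\to\mathbf 0$, so $a_t^{1+\alpha}=\operatorname{tr}(\mathbf L^{-1}\mathbf G_t)=o(t)$. Under (10),
$$1+\frac{q_t}{\varphi^r(q_t)}=\frac{\det\mathbf P_{t-1}}{\det\mathbf P_t}\to1$$
along the rounds with $\mathbf c_t\ne\mathbf 0$. Lemma 1 then gives $q_t\to0$, which by (10) means $a_t=o(t^\beta)$.

We may therefore apply Corollary 1(ii) with $\mathbf H_t:=((t+1)/\beta)^\beta\mathbf L$. Since $\mathbf c_t^\top\mathbf H_{t-1}^{-1}\mathbf c_t=(\beta/t)^\beta a_t$ is eventually smaller than one,
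$$\boldsymbol\Phi_t=\beta^{1-\beta}\sum_{\tau\le t}\tau^{\beta-1}\mathbf G_\tau+O(1).$$
Hence (10) is equivalent to
$$\beta\,t^{-\beta}\sum_{\tau\le t}\tau^{\beta-1}\mathbf G_\tau\to\mathbf L.\tag{24}$$
For any $b,b'>0$, summation by parts shows that $b\,t^{-b}\sum_{\tau\le t}\tau^{b-1}\mathbf G_\tau\to\mathbf L$ implies the same limit with $b'$ in place of $b$. Taking $(b,b')=(\beta,1)$ and $(1,\beta)$ proves that (24) and (11) are equivalent.

(iii) Existence and uniqueness follow from the classical variational argument for the Lewis position. The function
$$\mathbf X\mapsto\beta\,\mathbb E\big[(\mathbf c^\top\mathbf X\mathbf c)^{1+\alpha}\big]-\log\det\mathbf X$$
is finite, differentiable, and strictly convex on the positive definite cone. By Jensen's inequality, its first term is at least a positive multiple of $(\operatorname{tr}\mathbf X)^{1+\alpha}$. The function thus tends to infinity both at the boundary of the cone and as $\operatorname{tr}\mathbf X\to\infty$, so it has exactly one critical point. The critical-point equation is (12) with $\mathbf L=\mathbf X^{-1}$.

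Birkhoff's ergodic theorem now gives (11) almost surely, and (ii) applies. □

**Proof of Proposition 2.** Minkowski's inequality gives
$$t^{1/p}|\xi_1|\le N_t(\boldsymbol\xi)^{1/2}+B^{1/p}|\xi_2|\le(1+B^{1/p})\,N_t(\boldsymbol\xi)^{1/2}.$$
Together with $N_t(\boldsymbol\xi)\ge\|\boldsymbol\xi\|^2$ and (21), this shows that $\mathbf M_{t-1}\succeq C_1^{-1}\operatorname{diag}(t^\beta,1)$, where $C_1$ depends only on $B$ and $\beta$. Since $f_t^2\le t^{-\beta}$, we obtain $\ell_t\le2C_1t^{-\beta}$. Consequently,
$$[\mathbf M_{t-1}]_{11}=1+\sum_{\tau<t}\ell_\tau^\alpha\le C_2\,t^\beta,$$
where $C_2$ also depends only on $B$ and $\beta$. Inequality (20) with $\boldsymbol\xi=\mathbf e_1$ then gives $\ell_t\ge t^{-\beta}/C_2$.

Hence $\ell_t^\alpha\asymp t^{\beta-1}$, and the stated estimate follows from (5) and Theorem 1. Finally, $m_t(\boldsymbol\xi)\to\infty$ whenever $\xi_1\ne0$, so the network learns exactly when $m_t(\mathbf e_2)\to\infty$. □
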